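# Sharp conditions on the preconditioners for the Polak–Ribière method with the Grippo–Lucidi linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caliciotti, Fasano and Roma showed that the gradients $g_k$ generated by the preconditioned Polak–Ribière method, with the Grippo–Lucidi linesearch, tend to zero. They assume a compact level set, a Lipschitz gradient and uniform spectral bounds on the preconditioners. We write the descent test of this linesearch in a scale-invariant form, and determine exactly which bounds $\kappa_k$ on the condition numbers of the trial preconditioners guarantee $g_k\to0$ for objectives bounded below. If the gradient is Lipschitz continuous near the level set, the criterion is that two *consecutive* terms of $\{\kappa_k\}$ fall below a fixed level with bounded gaps. If the gradient is only uniformly continuous there, the criterion involves geometric means of $\{\kappa_k\}$, and it holds for all bounded sequences and some unbounded ones. We also find the two criteria for $\liminf\|g_k\|=0$. Necessity is meant in the worst case. Whenever a criterion is violated, we construct a failing run on a coercive function of at most five variables, with preconditioners that may depend on the trial point and have condition number $O(\kappa_k)$.

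**Keywords:** Nonlinear Conjugate Gradient method, Preconditioning, Global convergence, Secant equation.

## 1 Introduction

Nonlinear Conjugate Gradient (NCG) methods are a standard tool for the problem $\min_{x\in\mathbb R^n}f(x)$ when $n$ is large. The preconditioned Polak–Ribière (PR) method sets $x_{k+1}=x_k+\alpha_kp_k$ and

$$p_{k+1}=-M_{k+1}g_{k+1}+\beta_{k+1}p_k,\qquad \beta_{k+1}=\frac{(g_{k+1}-g_k)^TM_{k+1}g_{k+1}}{g_k^TM_kg_k},\tag{1.1}$$

where the matrices $M_k$ are symmetric positive definite.

Even with $M_k=I$ and exact linesearches the method may fail [11]. Convergence can be restored by truncating $\beta_k$ [5] or, as Grippo and Lucidi showed [6], by a suitable linesearch (see also [4, 7, 12]). Caliciotti, Fasano and Roma [2, Theorem 3.4] extended the result of [6] to (1.1). They obtain $g_k\to0$ when the level set is compact, the gradient is Lipschitz continuous, and the eigenvalues of all the preconditioners stay inside a fixed interval $(\delta_1,\delta_2)$, with $\delta_1>0$. The last requirement is hard to verify for quasi-Newton preconditioners, such as those in [1, 2], on nonconvex problems.

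Later work gives complexity bounds for restarted NCG methods [3, 9], and for a three-term method with uniformly conditioned variable metrics [13], again with Lipschitz gradients. For the simpler direction $-M_kg_k$ with Wolfe steps, Zoutendijk's theorem [10, Section 3.2] gives $\liminf\|g_k\|=0$ when the reciprocals of the condition numbers have infinite sum. We know of no earlier result for the method of [2] which allows unbounded condition numbers or non-Lipschitz gradients, or which gives necessary conditions.

Let $\kappa_k$ bound the condition number of the matrices tried for $M_k$, and let $f$ be bounded below. For a scale-invariant form of the algorithm in [2] we prove the following.

- If the gradient is Lipschitz near the level set, then $g_k\to0$ provided that $\max\{\kappa_k,\kappa_{k+1}\}$ returns below a fixed level with bounded gaps. The other terms are arbitrary.
- If the gradient is only uniformly continuous there, then $g_k\to0$ under a condition on geometric means which is weaker than boundedness of $\{\kappa_k\}$. Thus the three hypotheses of [2] are relaxed simultaneously.
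- For $\liminf\|g_k\|=0$, the corresponding conditions are
$$\sum_k\big(\kappa_k\max\{\kappa_k,\kappa_{k+1}\}\big)^{-1/2}=\infty\qquad\text{and}\qquad\liminf_k(\kappa_1\cdots\kappa_k)^{1/k}<\infty .$$
- Each of the four conditions is necessary, if its conclusion is to hold for all functions in its class and all preconditioners of condition number $O(\kappa_k)$. In particular, $\sum1/\kappa_k=\infty$ is not sufficient.

Section 2 describes the algorithm. Section 3 proves sufficiency and treats preconditioners which satisfy a modified secant equation. Sections 4 and 5 prove necessity. Conclusions are in Section 6, and two elementary lemmas are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{cond}(M)$ is the spectral condition number. We write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

## 2 General remarks on the preconditioned PR scheme

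The descent test in [2] is stated in terms of $\delta_1$ and $\delta_2$. Since we have no such bounds, we measure descent against $g^TMg$.

**Algorithm PPR**

**Data:** $\rho_2>\rho_1>0$, $\gamma>0$, $\sigma,\theta\in(0,1)$, $\Lambda\ge1/(1-\theta)$, $x_1\in\mathbb R^n$, $M_1\succ0$.

**Step 0:** Set $p_1=-M_1g_1$ and $k=1$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Let $\tau_k=|g_k^Tp_k|/\|p_k\|^2$ and pick $\Delta_k\in[\rho_1\tau_k,\rho_2\tau_k]$.

**Step 3:** Try $\alpha_k=\sigma^j\Delta_k$ for $j=0,1,\dots$. At each trial set $x_{k+1}=x_k+\alpha_kp_k$, choose $M_{k+1}\succ0$ and compute $p_{k+1}$ by (1.1). Accept the first trial such that

$$f_{k+1}\le f_k-\gamma\alpha_k^2\|p_k\|^2,\tag{C1}$$

$$\mu_1\,g_{k+1}^TM_{k+1}g_{k+1}\le-g_{k+1}^Tp_{k+1}\le\mu_2\,g_{k+1}^TM_{k+1}g_{k+1}.\tag{C2}$$

Increase $k$ by one and return to Step 1.

The tolerances $\mu_1\in[1/\Lambda,1-\theta]$ and $\mu_2\in[1+\theta,\Lambda]$ may be constants, or may change from trial to trial by any rule. As in [2], the preconditioner may depend on the trial point.

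**Remark 2.1** Suppose all the spectra lie in a compact subset of $(\delta_1,\delta_2)$. Take $\mu_i=\delta_i\|g_{k+1}\|^2/g_{k+1}^TM_{k+1}g_{k+1}$, $\Lambda=\delta_2/\delta_1$ and $\theta$ small. Then Algorithm PPR is exactly the algorithm of [2], and for $M_k=I$ it is that of [6].

This uniform margin is used tacitly in [2], where the constant in Proposition 3.3(v) must not depend on $k$. It cannot be omitted. Indeed, let $f(x)=x^2/2$, $x_1=1$, $\delta_1=1$, $\delta_2=3$, $\rho_2<1$ and $M_k=1+2^{-k}$. Writing $p_k=-b_kx_k$, we get $b_{k+1}=M_{k+1}(1-\alpha_kb_k^2/M_k)$. The test in [2] requires $b_k\ge1$ for all $k$, which forces $\alpha_kb_k\le2^{-k}$. Hence $x_{k+1}=(1-\alpha_kb_k)x_k$ has a nonzero limit.

It is convenient to remove the scale of $M_k$. For $g_k\ne0$ define

$$z_k=\frac{M_kg_k}{g_k^TM_kg_k},\qquad d_k=\frac{p_k}{g_k^TM_kg_k},\qquad m_k=-g_k^Td_k,\qquad \ell_k=\frac{m_k}{\|d_k\|}.$$

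Then $g_k^Tz_k=1$, $m_1=1$, and (C2) reads $\mu_1\le m_{k+1}\le\mu_2$. Thus $1/\Lambda\le m_k\le\Lambda$, and $\ell_k\in(0,\|g_k\|]$ is the rate of descent of $f$ along $p_k$. A trial step $s$ has length $\nu\ell_k$, where $\nu=\sigma^j\Delta_k/\tau_k\le\rho_2$ will be called its *multiplier*.

We mark the quantities at a trial point $x_k+s$ by the subscript $+$, and put $y=g_+-g_k$. If $g_+\neq0$, then (1.1) becomes

$$d_+=-z_++(y^Tz_+)\,d_k,\qquad m_+=1-(y^Tz_+)(g_+^Td_k).\tag{2.1}$$

For every choice of tolerances, (C2) holds if $|m_+-1|\le\theta$ and fails if $m_+\notin[1/\Lambda,\Lambda]$. Finally, $\|Mg\|^2\le\lambda_{\max}(M)\,g^TMg$ and $g^TMg\ge\lambda_{\min}(M)\|g\|^2$ give

$$\|z_+\|\le\frac{\sqrt{\operatorname{cond}(M_+)}}{\|g_+\|},\qquad \|d_+\|\le\frac{\sqrt{\operatorname{cond}(M_+)}}{\|g_+\|}\big(1+\|y\|\,\|d_k\|\big).\tag{2.2}$$

The first bound also applies to $z_1=-d_1$.

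## 3 Global convergence with unbounded condition numbers

**Assumption 3.1**

a) The function $f\in C^1(\mathbb R^n)$ is bounded below. For some $r>0$, $g$ is uniformly continuous on $\mathcal U=\{x:\operatorname{dist}(x,\mathcal L_1)\le r\}$, where $\mathcal L_1=\{x:f(x)\le f_1\}$.

b) The numbers $\kappa_k\ge1$ are such that every matrix tried for $M_k$ has condition number at most $\kappa_k$.

Item a) holds for every $C^1$ function with $\mathcal L_1$ compact. For $0\le t\le r$ let

$$\omega(t)=\sup\{\|g(x')-g(x)\|:\ x\in\mathcal L_1,\ \|x'-x\|\le t\}.$$

Then $\omega(t)\to0$ as $t\to0$. After reducing $r$ we may assume $\omega(r)\le1$. We also fix $c=\theta/(8\Lambda)$.

A *block* is a nonempty set $\{k_0,\dots,k_1\}$ of consecutive indices. It is *$K$-heavy* if each of its initial segments has geometric mean at least $K$, that is,

$$\kappa_{k_0}\cdots\kappa_k\ge K^{k-k_0+1}\qquad\text{for }k_0\le k\le k_1 .$$

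A *chain* is a list of blocks, each starting immediately after the previous one ends. Put $w_k=(\kappa_k\max\{\kappa_k,\kappa_{k+1}\})^{-1/2}$. In the labels below, W and S stand for weak and strong convergence, while L and U stand for Lipschitz and uniformly continuous gradients.

- **(WL)** $\sum_kw_k=\infty$.
- **(SL)** There are $K,N$ such that any $N$ consecutive indices include a $k$ with $\max\{\kappa_k,\kappa_{k+1}\}\le K$.
- **(WU)** $\liminf_k(\kappa_1\cdots\kappa_k)^{1/k}<\infty$.
- **(SU)** There are $K,N$ such that no chain consists of $N$ blocks which are all $K$-heavy.

None of these conditions is affected by multiplying $\{\kappa_k\}$ by a constant. We begin by showing that Step 3 terminates.

**Proposition 3.2** *Let Assumption 3.1 hold. Then:*

*(i) $\|g\|\le\Omega:=1+(f_1-\inf f)/r$ on $\mathcal L_1$;*

*(ii) a trial step $s$ at iteration $k$ satisfies (C1) and (C2) whenever*

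$$\|s\|\le\min\Big\{r,\frac{\ell_k}{2\gamma}\Big\},\qquad\omega(\|s\|)\le c\min\Big\{\ell_k,\frac{\|g_k\|}{\sqrt{\kappa_{k+1}}}\Big\};$$

*(iii) all the iterates lie in $\mathcal L_1$, and in an infinite run $s_k\to0$ and $y_k\to0$.*

*Proof:* If $x\in\mathcal L_1$ and $g(x)\ne0$, a step of length $r$ along $-g(x)$ reduces $f$ by at least $r(\|g(x)\|-1)$. This gives (i).

For (ii), the Mean Value Theorem yields

$$f_k-f(x_k+s)\ge\big(\ell_k-\omega(\|s\|)\big)\|s\|.\tag{3.1}$$

The right side is at least $\ell_k\|s\|/2\ge\gamma\|s\|^2$, so (C1) holds. Moreover $\|g_+\|\ge\|g_k\|/2$, so $|y^Tz_+|\le2c$ by (2.2). Also $|g_+^Td_k|\le(\ell_k+\|y\|)\|d_k\|\le2\Lambda$. By (2.1), $|m_+-1|\le4c\Lambda\le\theta$.

Finally, (C1) gives $x_k\in\mathcal L_1$ and $\sum\|s_k\|^2<\infty$. Uniform continuity then gives $y_k\to0$. □

We will use the following property of backtracking. If every trial of length at most $t$ passes both tests, then

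$$\|s_k\|\ge\min\{\rho_1\ell_k,\ \sigma t\}.\tag{3.2}$$

The next estimate starts from the known fact that short steps control the length of the PR direction (see [2, 4, 6]).

**Proposition 3.3** *Let Assumption 3.1 hold and let $g$ be Lipschitz continuous on $\mathcal U$. There is a constant $C$, independent of $\{\kappa_k\}$, such that*

$$\sum_kw_k\|g_k\|^2\le C\,(f_1-\inf f).\tag{3.3}$$

*Proof:* Let $L\ge\Omega/r$ be a Lipschitz constant. Then $\omega(t)\le Lt$ and $\ell_k/L\le r$. Since $\|y_k\|\,\|d_k\|\le L\rho_2\ell_k\|d_k\|\le L\rho_2\Lambda$, relation (2.2) gives, for all $k$,

$$\ell_k\ge\frac{c_1\|g_k\|}{\sqrt{\operatorname{cond}(M_k)}},\qquad c_1=\frac1{\Lambda(1+L\rho_2\Lambda)}.\tag{3.4}$$

By Proposition 3.2(ii) and (3.2),

$$\|s_k\|\ge c_2\min\Big\{\ell_k,\frac{\|g_k\|}{\sqrt{\kappa_{k+1}}}\Big\},\qquad c_2=\min\Big\{\rho_1,\frac\sigma{2\gamma},\frac{\sigma c}L\Big\}.$$

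Using (3.1) if $\|s_k\|\le\ell_k/(2L)$, and (C1) otherwise, we get

$$f_k-f_{k+1}\ge c_3\,\ell_k\|s_k\|,\qquad c_3=\min\Big\{\frac12,\frac\gamma{2L}\Big\}.\tag{3.5}$$

Hence $f_k-f_{k+1}\ge c_1^2c_2c_3\,w_k\|g_k\|^2$, and we sum over $k$. □

Without Lipschitz continuity, (3.4) is no longer available. We replace it by showing that a small $\ell_k$ recovers faster than any geometric rate, unless the preconditioners prevent it. For $K>0$ put

$$P_k=\kappa_1\cdots\kappa_k/K^k .$$

Note that $\{j+1,\dots,j'\}$ is $K$-heavy exactly when $P_k\ge P_j$ for $j\le k\le j'$.

**Proposition 3.4** *Let Assumption 3.1 hold, let the run be infinite, and let $\varepsilon,K>0$. For all sufficiently large $k$ such that $\|g_{k+1}\|\ge\varepsilon$,*

$$\ell_{k+1}P_{k+1}\ge2\,\ell_kP_k.\tag{3.6}$$

*Proof:* First, $\ell_k/\sqrt{\kappa_{k+1}}\to0$. Otherwise both $\ell_k$ and $\|g_k\|/\sqrt{\kappa_{k+1}}$ would be bounded away from zero on a subsequence. By Proposition 3.2(ii) and (3.2) the same would hold for $\|s_k\|$, contradicting Proposition 3.2(iii).

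Now (2.2) and $1/\Lambda\le m_k,m_{k+1}\le\Lambda$ give

$$\frac{\|g_{k+1}\|\,\ell_k}{\kappa_{k+1}\ell_{k+1}}\le\Lambda^2\,\frac{\|g_{k+1}\|\,\|d_{k+1}\|}{\kappa_{k+1}\|d_k\|}\le\Lambda^2\Big(\frac{\Lambda\ell_k}{\sqrt{\kappa_{k+1}}}+\|y_k\|\Big)\to0 .$$

Once the left side is at most $\varepsilon/(2K)$, we obtain (3.6). □

We can now state the convergence theorem.

**Theorem 3.5** *Let Assumption 3.1 hold. Then Algorithm PPR either stops at a stationary point, or generates an infinite sequence with the following properties.*

*(i) If (WU) holds, then $\liminf\|g_k\|=0$.*

*(ii) If (SU) holds, then $\lim\|g_k\|=0$.*

*(iii) If $g$ is Lipschitz continuous on $\mathcal U$ and (WL) holds, then $\liminf\|g_k\|=0$.*

*(iv) If $g$ is Lipschitz continuous on $\mathcal U$ and (SL) holds, then $\sum\|g_k\|^2<\infty$, and so $\lim\|g_k\|=0$.*

*In cases (ii) and (iv), every limit point is stationary.*

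*Proof:* (i) Take $K$ larger than the lower limit in (WU). Then $P_k\le1$, and hence $\ell_kP_k\le\Omega$, infinitely often. If $\|g_k\|\ge\varepsilon>0$ for all large $k$, then (3.6) gives $\ell_kP_k\to\infty$, a contradiction.

(ii) Let $K,N$ be as in (SU). If (WU) failed, then $P_k\to\infty$, so infinitely many $j$ would satisfy $P_k\ge P_j$ for all $k\ge j$. These indices would delimit arbitrarily long chains of $K$-heavy blocks. So (WU) holds, and $\liminf\|g_k\|=0$.

Suppose that $\limsup\|g_k\|>2\varepsilon>0$. Then there are arbitrarily large $k_0\le k_1$ with

$$\|g_{k_0}\|>2\varepsilon,\qquad\|g_k\|\ge\varepsilon\quad(k_0\le k\le k_1),\qquad\|g_{k_1+1}\|<\varepsilon .$$

Fix $\delta\in(0,r]$ with $\omega(\delta)\le\varepsilon$. Then $\|x_{k_1+1}-x_{k_0}\|>\delta$. As in the classical rising sun argument, consider

$$J=\{j\in\{k_0,\dots,k_1\}:\ P_k\ge P_j\text{ for }j\le k\le k_1\}.$$

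Successive elements of $J$ delimit a chain of $|J|-1$ blocks which are $K$-heavy. Thus $|J|\le N$.

Given $k\in\{k_0,\dots,k_1\}$, let $j$ minimize $P$ over $\{k,\dots,k_1\}$. Then $j\in J$ and, if $k_0$ is large, (3.6) gives

$$\|s_k\|\le\rho_2\ell_k\le\rho_2\,2^{k-j}\ell_jP_j/P_k\le\rho_2\Omega\,2^{k-j}.$$

Grouping the indices $k$ according to $j$, we obtain

$$\delta<\sum_{k=k_0}^{k_1}\|s_k\|\le N\sum_{i=0}^\infty\min\Big\{\sup_{k\ge k_0}\|s_k\|,\ \rho_2\Omega\,2^{-i}\Big\}.$$

The right side tends to zero as $k_0\to\infty$, by dominated convergence. This is a contradiction.

(iii) This is immediate from (3.3).

(iv) We have $w_k\ge1/K$ at the indices provided by (SL), so by (3.3) $\|g_k\|^2$ is summable over them. Also $\|g_{k+1}\|\le(1+L\rho_2)\|g_k\|$ for all $k$, and the gaps between these indices are at most $N$. Hence $\|g_k\|^2$ is summable over all $k$.

The last assertion follows from the continuity of $g$. □

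**Remark 3.6** A bounded sequence satisfies (SU) with $K>\sup\kappa_k$ and $N=1$. By Remark 2.1, item (ii) therefore contains Theorem 3.4 of [2], read with its uniform margin, and shows that its Lipschitz hypothesis can be deleted. The following examples illustrate the unbounded case.

- If $\kappa_k=2^k$ when $k$ is a power of two and $\kappa_k=1$ otherwise, then (SU) holds with $K=4$ and $N=2$.
- If $\kappa_k=k$ at multiples of three and $\kappa_k=1$ otherwise, then (SL) holds and (WU) fails.
- If $\kappa_k=k$, then only (WL) holds.
- If $\kappa_k=1$ for odd $k$ and $\kappa_k=k^3$ for even $k$, then (WL) fails, although $\sum1/\kappa_k=\infty$.

### 3.1 Preconditioners satisfying a modified secant equation

The term $\kappa_{k+1}$ enters $w_k$ because an ill-conditioned trial matrix can force backtracking through (C2). A secant equation prevents this.

**Proposition 3.7** *Let Assumption 3.1 a) hold, with $g$ Lipschitz continuous on $\mathcal U$, and let $K\ge1$. Suppose each trial matrix satisfies either $M_+y=\delta s$ for some $\delta>0$, or $\operatorname{cond}(M_+)\le K$. Then Step 3 always terminates and $\sum_k\|g_k\|^2/\operatorname{cond}(M_k)<\infty$. If the run is infinite and, for some $N$, $\operatorname{cond}(M_k)\le K$ at least once in any $N$ consecutive iterations, then $g_k\to0$.*

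*Proof:* Take $L$ as in Proposition 3.3, and consider a trial with $\|s\|\le\ell_k\min\{1/(2\gamma),\,c/(L\sqrt K)\}$. As in Proposition 3.2, (C1) holds and $g_+\ne0$, and (C2) holds if $\operatorname{cond}(M_+)\le K$.

Suppose instead that $M_+y=\delta s$. Write $d_k=ts$ with $t>0$, and put $Q=g_+^TM_+g_+$. The Cauchy–Schwarz inequality gives

$$\delta^2(s^Tg_+)^2=(y^TM_+g_+)^2\le(y^TM_+y)\,Q=\delta\,(s^Ty)\,Q .$$

By (2.1),

$$0\le1-m_+=t\delta\,(s^Tg_+)^2/Q\le y^Td_k\le\Lambda\|y\|/\ell_k\le\theta .$$

So (C2) holds in this case too. By (3.2), $\|s_k\|/\ell_k$ is bounded away from zero, and (3.4) and (3.5) give the summability. The last claim follows as in Theorem 3.5(iv). □

For example, the update in [2, formula (5.3) and Proposition 5.5] is positive definite and satisfies $M_+y=s$ whenever $s^Ty>0$. Suppose we replace it by $I$ when $s^Ty\le0$ and at every $N$-th iteration. Then Proposition 3.7 applies, with no control of the eigenvalues and no restart of the recursion (1.1).

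## 4 Necessity for Lipschitz continuous gradients

In this section and the next, the parameters of the algorithm, the rule for the tolerances and the sequence $\{\kappa_k\}$ are arbitrary but fixed. An *$O(\kappa_k)$-run* is an infinite run which satisfies Assumption 3.1 b) for a constant multiple of $\{\kappa_k\}$.

By (2.1) and Lemma A.1, it is enough to prescribe vectors rather than matrices. For each matrix tried for $M_k$, at a point with gradient $g$, we need a vector $z$ with

$$g^Tz=1,\qquad\|z\|\,\|g\|=O(\sqrt{\kappa_k}).\tag{4.1}$$

The idea of building worst-case variable preconditioners from the vectors $Mg$ was used for linear systems by Knyazev and Lashuk [8].

Choose $\bar\rho\in[\rho_1,\rho_2]$ with $\gamma\sigma^j\bar\rho\ne1$ for all $j\ge0$, and set $\Delta_k=\bar\rho\tau_k$. Let $\rho$ be the largest multiplier $\sigma^j\bar\rho$ which is less than $1/\gamma$. If $g$ is $L$-Lipschitz on $\mathbb R^n$, a trial with multiplier $\nu$ satisfies

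$$\big|f_k-f(x_k+s)-\|s\|^2/\nu\big|\le L\|s\|^2/2 .$$

We can therefore fix $L>0$ so small that $2L\rho_2\le c$ and that (C1) holds exactly for the trials with $\nu\le\rho$. At the other trials we use $M_+=I$. Every trial has $\|y\|\le c\ell_k$, and hence

$$\frac{\|g_k\|}2\le\|g_+\|\le2\|g_k\|,\qquad\|y\|\,\|d_k\|\le\frac12,\qquad\frac1{2\Lambda}\le|g_+^Td_k|\le2\Lambda.\tag{4.2}$$

The next result shows how a preconditioner can select the next direction, or cause a trial to be rejected.

**Proposition 4.1** *In the above setting, consider any trial point.*

*(i) Let $a$ be a unit vector with $\ell:=-g_+^Ta>0$ and $\|y\|\le c\ell$. There is $z_+$, with $g_+^Tz_+=1$ and $\|z_+\|\le4/\ell$, for which (C2) holds and $d_+$ is a positive multiple of $a$.*

*(ii) Let $D:=\operatorname{dist}(y,\mathbb Rg_k)>0$. There is $z_+$, with $g_+^Tz_+=1$ and $\|z_+\|\le1/\|g_+\|+2\Lambda^2/D$, for which (C2) fails.*

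*Proof:* (i) Put

$$\lambda=-\frac{y^Ta}{\ell\,(1-y^Td_k)},\qquad\tilde z=-\frac a\ell+\lambda d_k,\qquad\zeta=g_+^T\tilde z=1+\lambda\,g_+^Td_k .$$

Then $y^T\tilde z=\lambda$. By (4.2) we have $|\lambda|\le2\|y\|/\ell\le2c$, $\|\tilde z\|\le2/\ell$ and $|\zeta-1|\le\theta/2$. For $z_+=\tilde z/\zeta$, relation (2.1) gives $d_+=a/(\zeta\ell)$ and $m_+=1/\zeta\in[1-\theta,1+\theta]$.

(ii) Let $y^\perp$ be the component of $y$ orthogonal to $g_+$. The pairs $(g_k,y)$ and $(g_+,y)$ span parallelograms of equal area, so $\|y^\perp\|=D\|g_k\|/\|g_+\|\ge D/2$. The two vectors

$$z_+=\frac{g_+}{\|g_+\|^2}\pm\Lambda^2\frac{y^\perp}{\|y^\perp\|^2}$$

give values of $m_+$ which differ by $2\Lambda^2|g_+^Td_k|\ge\Lambda$. One of these values lies outside $[1/\Lambda,\Lambda]$. □

**Theorem 4.2**

*(i) If (WL) fails, there is an $O(\kappa_k)$-run on $f(x)=L\|x\|^2/2$, $x\in\mathbb R^2$, with $\inf\|g_k\|>0$.*

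*(ii) If (SL) fails, there are a coercive function on $\mathbb R^3$ with Lipschitz gradient and an $O(\kappa_k)$-run on it with $\limsup\|g_k\|>0$.*

*Proof of (i):* We maintain $\ell_k=\|g_k\|/(2\sqrt{\kappa_k})$. Start at any $x_1\ne0$ with $z_1=-a/\ell_1$, where $a$ is a unit vector such that $-g_1^Ta=\ell_1$.

At a trial satisfying (C1), put $\ell=\|g_+\|/(2\sqrt{\kappa_{k+1}})$. If $\|y\|\le c\ell$, we have the trial accepted with $\ell_{k+1}=\ell$, by Proposition 4.1(i). Otherwise we have it rejected by Proposition 4.1(ii). In the latter case $D\ge\|y\|/2>c\ell/2$, because $y=Ls$ makes an angle of at least $\pi/3$ with the line $\mathbb Rg_k$. So (4.1) holds in both cases. All sufficiently short trials are accepted.

The accepted step satisfies $\|s_k\|\le\rho_2\ell_k$ and $L\|s_k\|\le c\|g_k\|/\sqrt{\kappa_{k+1}}$. By convexity,

$$f_k-f_{k+1}\le\ell_k\|s_k\|=O(w_k\|g_k\|^2)=O(w_kf_k).$$

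Every $f_k$ is positive by (4.2), and $\sum w_k<\infty$. Hence $f_k$ decreases to a positive limit, and so does $\|g_k\|$.

*Proof of (ii):* We take $f(t,u,v)=\varphi(t)+Luv$. We first prescribe points $x_k=(t_k,u_k,v_k)$ and values $b_k=-\varphi'(t_k)>0$, so that $g_k=(-b_k,Lv_k,Lu_k)$. Call a step *full* if $\|s_k\|^2=-\rho\,g_k^Ts_k$, which means that its multiplier is $\rho$. The path alternates between excursions away from the $t$-axis and waiting periods on it.

*Excursions.* There is one excursion for each $h=2^{-j}$, $j\ge j_0$, where $j_0$ is large. Since (SL) fails, there are arbitrarily long and arbitrarily late blocks in which no two consecutive terms $\kappa_k$ are both at most $h^{-10}$. The excursion takes place in such a block. It starts on the $t$-axis, at an index with $\kappa_k>h^{-10}$. We set $b_k=h$ at all its points, and use two kinds of steps.

- *Long step*, if $\kappa_k>h^{-10}$. Take $s_k=(T,\pm h^2,-v_k)$, with $T$ chosen to make the step full. The sign is $+$ for the first $h^{-2}$ long steps and $-$ for the next $h^{-2}$. The excursion then ends, on the $t$-axis.
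- *Short step*, if $\kappa_k\le h^{-10}$. The previous step was long, so $v_k=0$. Move along $(1,0,-1)$, for which $\ell_k=(h+Lu_k)/\sqrt2\ge\|g_k\|/\sqrt2$. The length is the first of $\rho\ell_k,\sigma\rho\ell_k,\dots$ not exceeding $h^5$.

Throughout, $0\le u_k\le1$ and $|v_k|\le h^5$. The equation for $T$ is

$$T^2+h^4+v_k^2=\rho\,(hT\mp Lh^2v_k+Lu_kv_k),$$

that is, $T^2-\rho hT+h^4(1+O(h))=0$. For large $j_0$ it has a positive root $T=O(h^3)$, which we select. Long steps then satisfy $h^2\le\|s_k\|\le2h^2$ and $\ell_k\ge h^2/\rho$. The excursion takes at most $4h^{-2}$ steps, increases $t$ by $O(h)$, and visits $u=1$.

*Waiting periods.* Outside the excursions we take the full steps $s_k=(\rho b_k,0,0)$. We start with such a step from $x_1=0$, with $M_1=I$, and keep $b_k=2^{-j_0}$ until the first excursion.

Suppose the excursion with parameter $h$ ends at $x_{k_0}$. Put $q=1+L\rho\le2$, and let the next excursion start at a point $x_{k_1+1}$ with $q^{k_1-k_0}\ge2$. Define

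$$b_k=\max\{hq^{k_0-k},\ (h/2)\,q^{k-k_1}\},\qquad k_0\le k\le k_1 .$$

Then $b_{k_0}=h$ and $b_{k_1}=b_{k_1+1}=h/2$. Consecutive ratios lie in $[1/q,q]$, so $|b_{k+1}-b_k|\le L(t_{k+1}-t_k)$. This period increases $t$ by $O(h)$.

Thus $\{t_k\}$ is strictly increasing and bounded. Interpolate the values $-b_k$ linearly, and extend continuously by constants. This defines an $L$-Lipschitz function $\varphi'$, so $g$ is $L$-Lipschitz.

*The path is a run.* We claim that $\|y_k\|\le c\ell_{k+1}$ for all $k$. At the last step of a waiting period, $y_k=0$. At the other waiting steps, $\|s_k\|=\rho b_k\le2\rho\ell_{k+1}$. At a step of an excursion, $\|s_k\|\le2h^2$ and, for large $j_0$,

$$\ell_{k+1}\ge\min\{h^2/\rho,\ h/\sqrt2\}=h^2/\rho .$$

So again $\|s_k\|\le2\rho\ell_{k+1}$. The claim follows from $2L\rho\le c$.

Proposition 4.1(i) therefore makes $x_{k+1}$ acceptable and produces the prescribed next direction, with $\|z_{k+1}\|\,\|g_{k+1}\|\le4\|g_{k+1}\|/\ell_{k+1}$. This bound is $O(1)$ if step $k+1$ is short or waiting. If that step is long, it is $O(h^{-2})=O(\sqrt{\kappa_{k+1}})$, where $h$ is the parameter of its excursion.

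It remains to reject the earlier trials. Before a full step they all violate (C1). Before a short step they have $\|s\|>h^5$. The second component of $g_k$ is then zero, while that of $y$ is $-L\|s\|/\sqrt2$. Hence $D\ge Lh^5/\sqrt2$, and Proposition 4.1(ii) rejects the trial with $\|z_+\|\,\|g_+\|=O(h^{-5})$. This is $O(\sqrt{\kappa_{k+1}})$, since $\kappa_{k+1}>h^{-10}$.

We have an $O(\kappa_k)$-run with $\|g_k\|\ge L$ at some point of each excursion. Its iterates and trial points are bounded, so Lemma A.2(ii) makes $f$ coercive without changing the run. □

## 5 Necessity for continuous gradients

Here we use the term $(y^Tz_+)d_k$ in (2.1) to carry the effect of an ill-conditioned matrix through the well-conditioned iterations that follow it. In this section $\rho=\rho_1$ and $\Delta_k=\rho\tau_k$, and the first trial will always be accepted. We first construct vectors $g_k,z_k,d_k\in\mathbb R^5$, and afterwards a function with gradients $g_k$. Let $e_1,\dots,e_5$ be the coordinate vectors.

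Suppose the positive integers are partitioned into blocks, and successive blocks are grouped into finite *stages* $j=1,2,\dots$. In stage $j$ put $h=2^{-j}$. A stage consists of some *idle* blocks, possibly none, followed by at least one *active* block. Each block carries a vector $a$, equal to $\pm e_1$ and $\pm e_2$ in alternate blocks, and a number $\psi$.

- An active block $\{k_0,\dots,k_1\}$ is $h^{-8}$-heavy and has $h\le\psi\le1+\rho$. On it we set $G_k=\psi e_3+(-1)^khe_4$ and
$$D_k=h^{-4}\,2^{k-k_0}\prod_{i=k_0}^k\big(h^4\sqrt{\kappa_i}\big)\quad(k_0\le k<k_1),\qquad D_{k_1}=h^{-3}.$$
- An idle block is a singleton $\{k\}$, with $\psi=0$, $G_k=0$ and $D_k=2D_{k+1}$.

On any block $\{k_0,\dots,k_1\}$ we define

$$d_k=D_k(a+he_5+\xi_k),\qquad\xi_k\in\operatorname{span}\{e_3,e_4\},$$

as follows. At the first index,

$$\xi_{k_0}=0,\qquad z_{k_0}=-d_{k_0},\qquad g_{k_0}=G_{k_0}-a/D_{k_0}.$$

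For $k_0<k\le k_1$, with $\lambda_k=D_k/D_{k-1}$,

$$z_k=\frac{1-\lambda_k/2}\psi\,e_3+(-1)^k\frac{\lambda_k}{2h}\,e_4,\qquad\xi_k=\xi_{k-1}-\frac{z_k}{D_k},\qquad g_k=G_k-(G_k^T\xi_{k-1})\,a .$$

Finally we add $-a'/D_{k_1+1}$ to $g_{k_1}$, where $a'$ is the vector of the next block. Below, the constants in $O(\cdot)$ do not depend on the stage.

**Proposition 5.1** *These vectors satisfy the recursion (2.1) with $m_k=1$, and they satisfy (4.1). Moreover, $\|\xi_k\|\le4h^2$ and $g_k=\psi e_3+O(h)$. The steps $s_k=\rho\,d_k/\|d_k\|^2$ of an active block have total length $O(h^3)$, and total component $\rho h^3(1+O(h))$ along $a$. The idle steps of a stage have total length $O(h^3)$.*

*Proof:* The vectors $a$ of adjacent blocks are orthogonal. Hence at $k=k_0$ we have $g_k^Tz_k=1$ and, if $k>1$, also $g_{k-1}^Tz_k=1$. So $y_{k-1}^Tz_k=0$, and (2.1) gives $d_k=-z_k$ and $m_k=1$.

For $k_0<k\le k_1$, direct substitution gives

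$$g_k^Tz_k=1,\qquad y_{k-1}^Tz_k=\lambda_k,\qquad g_k^Td_{k-1}=0,\qquad d_k=-z_k+\lambda_kd_{k-1}.$$

This is again (2.1) with $m_k=1$.

On an active block, heaviness gives $D_k\ge h^{-4}2^{k-k_0}$ for $k<k_1$. Therefore

$$h^3\le\sum_{k=k_0}^{k_1}\frac1{D_k}\le h^3+2h^4\le2h^3.\tag{5.1}$$

It also follows that $D_k,D_{k+1}\ge h^{-3}$ at every index $k$ of the stage. For $k_0<k\le k_1$ we have $\|z_k\|\le1/\psi+\lambda_k/h$, whence

$$\frac{\|z_k\|}{D_k}\le\frac1h\Big(\frac1{D_k}+\frac1{D_{k-1}}\Big).$$

By (5.1), $\|\xi_k\|\le4h^2$. Consequently $g_k=\psi e_3+O(h)$ on all blocks, and $\|g_k\|=O(\psi)$ on active blocks.

We check the bound in (4.1). At the first index of an active block, $\|z_k\|\le2D_k\le2\sqrt{\kappa_k}$. At its later indices, $\lambda_k=2h^4\sqrt{\kappa_k}$ if $k<k_1$, and $\lambda_{k_1}\le h$. In both cases $\lambda_k\le h\sqrt{\kappa_k}$, so $\|z_k\|\,\|g_k\|=O(1+\psi\sqrt{\kappa_k})$. At an idle index, $\|z_k\|\le2D_k$ and $\|g_k\|\le3/D_k$.

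Finally,

$$s_k=\frac{\rho\,(a+he_5+\xi_k)}{D_k\,(1+h^2+\|\xi_k\|^2)}.\tag{5.2}$$

The claims on the steps follow from (5.1), (5.2) and the rule $D_k=2D_{k+1}$ at idle indices. □

**Theorem 5.2**

*(i) If (WU) fails, there are a coercive $f\in C^1(\mathbb R^5)$ and an $O(\kappa_k)$-run on it with $\inf\|g_k\|>0$.*

*(ii) If (SU) fails, there are a coercive $f\in C^1(\mathbb R^5)$ and an $O(\kappa_k)$-run on it with $\limsup\|g_k\|>0$.*

*Proof:* In each case we specify the stages and an auxiliary function $F$. We put $x_{k+1}=x_k+s_k$, and denote coordinates by superscripts.

*Case (i).* For $K=2^{8j}$ we have $P_k\to\infty$. So we can choose $n_1<n_2<\cdots$ such that, for this $K$, $P_k\ge P_{n_j}$ for all $k\ge n_j$. The block $\{n_j+1,\dots,n_{j+1}\}$ is then $2^{8j}$-heavy. We raise $\kappa_1,\dots,\kappa_{n_1}$ to at least $2^8$, which does not change the class of $O(\kappa_k)$-runs, and attach these indices to the first block.

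Stage $j$ consists of the $j$-th block alone, which is active, with $\psi=1$ and sign $+$. By Proposition 5.1 the path has finite length. We translate it so that $x_k\to0$, and set $F(x)=x^{(3)}$.

*Case (ii).* For every $K$ there are arbitrarily long chains of $K$-heavy blocks. By discarding initial blocks, they can be taken arbitrarily late. The active blocks of stage $j$ form a chain of $4h^{-3}$ blocks which are $h^{-8}$-heavy. The indices between the previous stage and this chain are idle, with sign $+$. The signs are $+$ in the first half of the chain and $-$ in the second half. On the $i$-th block of the chain we put

$$\psi=h+\tfrac12\rho h^3\min\{i,\ 4h^{-3}-i\}.$$

By Proposition 5.1 and (5.2), a stage has length $O(1)$. Within it, coordinates 3 and 4 vary by $O(h^2)$, and coordinate 5 by $O(h)$. Each half of the chain has $h^{-3}$ blocks along $e_1$ and $h^{-3}$ along $e_2$. Hence the net change of coordinates 1 and 2 is $O(h)$, and $x_k^{(1)}$ differs from its value at the start of the stage by $\psi+O(h)$.

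So the path is bounded and the starting points of the stages converge. We translate their limit to the origin. Summing over the later stages, we get

$$x_k^{(1)}=\psi+O(h),\qquad x_k^{(3)}=O(h^2).$$

We set $F(x)=x^{(1)}x^{(3)}$.

*Construction of $f$.* In both cases, on the segment $[x_k,x_{k+1}]$ we have

$$\nabla F=\psi e_3+O(h),\qquad\nabla F^Ts_k=O(h^2)\,\|s_k\| .$$

Also $\|s_k\|\le\rho h^3$ and $s_k^{(5)}\ge h\|s_k\|/2$, and $x_k^{(5)}$ increases strictly to $0$.

Let $A>0$. Define a continuous function $\varphi'$ which equals $-2Ah$ at the fifth coordinate of the starting point of each stage. Let it be linear between these points, constant to their left, and zero on $[0,\infty)$. Then $-2Ah\le\varphi'\le-Ah$ along each stage. For $f^0(x)=F(x)+\varphi(x^{(5)})$ and $A$ large enough,

$$f^0(x_k)-f^0(x_{k+1})\ge\big(A/2-O(1)\big)h^2\|s_k\|\ge\gamma\|s_k\|^2\qquad\text{for all }k.$$

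Moreover, $g_k-\nabla f^0(x_k)=O(h)\to0$. Each $x_k$ is at positive distance from the other iterates, because the fifth coordinate is strictly increasing. By Lemma A.2 there is a coercive $f\in C^1(\mathbb R^5)$ with $f(x_k)=f^0(x_k)$ and $\nabla f(x_k)=g_k$.

Since $m_k=1$, the first trial step is $\rho\,d_k/\|d_k\|^2=s_k$. It satisfies (C1) by the last display, and (C2) because $m_{k+1}=1$. Thus the path is an $O(\kappa_k)$-run. The third component of $g_k$ is $\psi$. This equals $1$ for all $k$ in case (i), and exceeds $\rho$ at some index of every stage in case (ii). □

In Theorems 4.2 and 5.2 the iterates are bounded, so each of the four runs has a nonstationary limit point.

## 6 Conclusions

For Algorithm PPR under Assumption 3.1 a), with trial preconditioners of condition number $O(\kappa_k)$, Theorems 3.5, 4.2 and 5.2 give the following necessary and sufficient conditions for convergence of all infinite runs.

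| Gradient near the level set | $\liminf\Vert g_k\Vert=0$ | $\lim\Vert g_k\Vert=0$ |
|---|---|---|
| Lipschitz continuous | (WL) | (SL) |
| Uniformly continuous | (WU) | (SU) |

The necessity results concern preconditioners of which only the order of the condition number is known. Further structure can help, as Proposition 3.7 shows for the secant equation. We have not determined the exact conditions for intermediate classes, such as Hölder continuous gradients, nor the smallest dimensions in which the counterexamples exist.

## A Appendix

**Lemma A.1** *If $g^Tz=1$, there is $M\succ0$ with $Mg/(g^TMg)=z$ and $\operatorname{cond}(M)\le4\|z\|^2\|g\|^2$.*

*Proof:* Let $\hat z=z/\|z\|$ and $\hat g=g/\|g\|$, and let $\phi$ be their angle, so that $\cos\phi=1/(\|z\|\,\|g\|)$. Put $M=I+\hat z\hat z^T-\hat g\hat g^T$. Then $Mg=z/\|z\|^2$, which gives the first claim. The matrix $M-I$ has rank at most two and trace zero, and its square has trace $2\sin^2\phi$. So the extreme eigenvalues of $M$ are $1\pm\sin\phi>0$, and $\operatorname{cond}(M)=(1+\sin\phi)^2/\cos^2\phi$. □

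**Lemma A.2** *Let $f^0\in C^1(\mathbb R^n)$.*

*(i) Suppose $\inf_{i\ne k}\|x_i-x_k\|>0$ for every $k$, and let the vectors $\eta_k$ tend to zero. There is $f\in C^1(\mathbb R^n)$ with $f(x_k)=f^0(x_k)$ and $\nabla f(x_k)=\nabla f^0(x_k)+\eta_k$ for all $k$.*

*(ii) For every ball there is a coercive $C^1$ function equal to $f^0$ on it. Its gradient can be taken Lipschitz continuous if $\nabla f^0$ is.*

*Proof:* (i) The balls with centres $x_k$ and radii $r_k=\min\{1,\frac13\inf_{i\ne k}\|x_i-x_k\|\}$ are disjoint. Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near the origin. Put

$$f(x)=f^0(x)+\sum_k\eta_k^T(x-x_k)\,\chi\Big(\frac{x-x_k}{r_k}\Big).$$

The terms have disjoint supports and $C^1$ norms $O(\|\eta_k\|)$. So the series converges in the $C^1$ norm, and $f$ has the required values and gradients.

(ii) Take $\chi f^0+(1-\chi)\|x\|^2$, where now $\chi$ is smooth, compactly supported and equal to $1$ on the ball. □
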